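# The single-vehicle preemptive pickup and delivery problem with fixed capacity Q has approximation threshold Q + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximability of the single-vehicle pickup and delivery problem in which unit demands may be reloaded at any node and the vehicle has a fixed capacity $Q$. For symmetric costs, a simple algorithm that carries one demand at a time and never reloads has ratio $Q+3/2$. We prove that, for every $Q\ge 1$, achieving any constant ratio below $Q+e^{-Q}$ is NP-hard, even for symmetric costs. When the demands connect the depot and all the terminals, the best possible ratio is exactly $Q$, unless P = NP. For $Q=1$, the first bound shows that the preemptive stacker crane problem is NP-hard to approximate within any constant below $1+1/e$. On digraphs, with the capacity part of the input, we also exclude the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms.

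**Keywords** pickup and delivery · reloads · dial-a-ride · preemptive stacker crane problem · hardness of approximation

## 1 Introduction

In the *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)*, a vehicle of limited capacity must bring demands from their origins to their destinations. It may leave a demand at any node and collect it later, an operation called a *reload*. Kerivin et al. (2012) gave integer linear programs for this problem whose linear relaxations can be solved in polynomial time. We ask how close to the optimum any polynomial-time algorithm, or any such relaxation, can be guaranteed to come.

An instance consists of a strongly connected digraph on $n$ nodes with nonnegative arc costs $c$, a depot $v_0$, and a set $P$ of demands of unit volume. Demand $p$ has an origin $o^p$ and a destination $d^p$, and these nodes are the *terminals*. A *route* for capacity $Q$ is a closed walk from $v_0$, with loading and unloading operations, that delivers every demand and never has more than $Q$ demands aboard. We write $\mathrm{OPT}_Q$ for the least cost of a route. Arcs may be traversed several times. Kerivin et al. forbid this, and we show in Section 4.5 that our lower bounds for fixed $Q$ also hold under their convention.

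An instance is *symmetric* if it is given by an undirected graph. It is *demand-connected* if the arcs $(o^p,d^p)$ form a weakly connected digraph on the terminals and the depot.

A good route saves in two ways. The first is to let up to $Q$ demands share a move. The second is available even when $Q=1$. Take a circle of length 1, three demands that each travel one third of it and together go around it, and many evenly spaced demands of negligible length. With reloads one lap suffices, because the vehicle interrupts a long trip to serve each short one. Without reloads almost two laps are needed.

An algorithm that ignores both savings has ratio $Q+3/2$ on symmetric instances and ratio $Q$ on demand-connected ones. Our main result is that it is essentially the best possible. Unless P = NP, the infimum of the ratios achievable in polynomial time on symmetric instances is as follows.

| Instances | Lower bound | Upper bound |
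|---|---|---|
| Demand-connected, any fixed $Q$ | $Q$ | $Q$ |
| General, any fixed $Q$ | $Q+e^{-Q}$ | $Q+3/2$ |
| General, $Q=1$ | $1+1/e$ | $5/2$ |

The lower bounds remain true if the algorithm may use a vehicle of any larger fixed capacity while being compared with $\mathrm{OPT}_Q$.

Section 2 reviews earlier work, and Section 3 gives the upper bounds. Section 4 proves the lower bounds and derives their consequence for linear relaxations. Section 5 treats digraphs with unbounded capacity, and Section 6 concludes. Throughout, $[m]$ denotes $\{1,\dots,m\}$, and a *path* repeats no node.

## 2 Literature overview

For $Q=1$ and symmetric costs, the SPPDP is the preemptive stacker crane problem. It can be solved in polynomial time on lines and circles (Atallah and Kosaraju 1988) and on trees (Frederickson and Guan 1992). In general metrics, the method of Anily and Hassin (1992) for the swapping problem gives ratio $5/2$. The only inapproximability bounds we know of are those inherited from the metric traveling salesman problem, such as the $123/122$ of Karpinski et al. (2015).

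For general $Q$, the symmetric problem is known as preemptive dial-a-ride. The algorithm of Charikar and Raghavachari (1998), with the tree embeddings of Fakcharoenphol et al. (2004), has ratio $O(\min\{Q,\log n\})$. Gørtz (2006) proved a lower bound of order $\min\{Q^{1-\varepsilon},\log^{1/4-\varepsilon}n\}$, assuming that NP has no randomized algorithms of quasi-polynomial expected time. These are still the bounds quoted by Zhao and Xiao (2026), who study the problem without reloads. For fixed $Q$, we replace $Q^{1-\varepsilon}$ by a bound that is correct up to an additive constant, and we assume only P ≠ NP.

Our reduction uses several known ideas. From Andrews (2004), whose buy-at-bulk construction underlies that of Gørtz, we take the encoding of labels by alternative paths and the use of random copies to avoid short cycles. The term $e^{-Q}$ comes from partition systems, as in the maximum coverage bound of Feige (1998). We also use smooth label cover, due to Khot (2002).

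The new difficulty is that no constant factor may be lost. In our positive instances, the vehicle is full on almost all of its route, and the route respects the order of every demand path. In our negative instances, almost no sharing is useful, even between two demands.

## 3 Carrying one demand at a time

The following bound is the assignment-plus-tour argument of Anily and Hassin (1992), applied with capacity $Q$. We include the proof because the constants matter here.

**Theorem 1** *A route without reloads that carries one demand at a time can be found in polynomial time, with cost at most*

*(i) $Q\cdot\mathrm{OPT}_Q$ if the instance is demand-connected,*

*(ii) $(Q+3/2)\cdot\mathrm{OPT}_Q$ if the instance is symmetric.*

*Proof* Take one loaded move from $o^p$ to $d^p$ for every $p$. Add the empty moves of a minimum-cost assignment of destinations to origins. All moves follow shortest paths. Let $F$ be their total cost.

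In an optimal route, let $y$ count the arc traversals of the vehicle and let $x^p$ count those of demand $p$. Then $z=Qy-\sum_p x^p$ is a nonnegative integer flow. Its net outflow at a node is the number of destinations there minus the number of origins. Decomposing $z$ gives an assignment of cost at most $c^Tz$. Hence
$$F\le \sum_p c^Tx^p+c^Tz=Q\cdot \mathrm{OPT}_Q .$$

The chosen moves enter and leave each terminal equally often. In case (i) they are connected and meet the depot, so an Euler tour of them is a route. In case (ii) we first add a tour through the depot and the terminals. The algorithm of Christofides (1976) finds one of cost at most $\frac32\mathrm{OPT}_Q$. □

On digraphs, the same proof gives ratio $Q+O(1)$, using the constant-factor algorithm of Svensson et al. (2020) for the tour.

## 4 The SPPDP with fixed capacity

This section proves our main result.

**Theorem 2** *Fix integers $1\le Q\le Q'$ and a rational $\eta\in(0,1)$. There is a deterministic polynomial-time algorithm that maps a 3SAT formula to a number $Z>0$ and two symmetric instances $\mathcal I_1$ and $\mathcal I_2$, with $\mathcal I_1$ demand-connected, such that the following hold.*

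*(i) If the formula is satisfiable, both instances have $\mathrm{OPT}_Q\le(1+8\eta)Z$.*

*(ii) Otherwise, $\mathrm{OPT}_{Q'}(\mathcal I_1)\ge (Q-7\eta)Z$ and $\mathrm{OPT}_{Q'}(\mathcal I_2)\ge (Q+e^{-Q}-11\eta)Z$.*

In the construction, each demand chooses among several itineraries, and each itinerary is a long sequence of paths of unit cost called lanes. A satisfying assignment yields choices for which every lane in use has exactly $Q$ demands. These lanes also cover a given set of stops. For an unsatisfiable formula, any choice behaves like a random one: few lanes are shared, and a fraction of about $e^{-Q}$ of the stops is missed.

### 4.1 The label cover problem

A *label cover instance* consists of a simple bipartite graph $(U,W,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge $uw$. A labeling $\sigma$ gives each $u\in U$ a label in $\Sigma$ and each $w\in W$ a label in $\Gamma$. It satisfies $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

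The instance is *$\delta$-smooth* if, for every $u\in U$ and all distinct $a,a'\in\Sigma$, at most a fraction $\delta$ of the neighbors $w$ of $u$ have $\pi_{uw}(a)=\pi_{uw}(a')$.

**Proposition 1** *For every $\delta>0$ and $Q\ge1$, there is a polynomial-time reduction from 3SAT to $\delta$-smooth label cover. Satisfiable formulas give value 1, and unsatisfiable ones give value at most $\delta$. Every vertex of $U$ has degree $r$ and every vertex of $W$ has degree $Qt$, where $r$, $t$, $|\Sigma|$ and $|\Gamma|$ depend only on $\delta$ and $Q$.*

*Proof* Without smoothness and divisibility by $Q$, this is the standard consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998). See Feige (1998) for the version with constant regular degrees.

We obtain smoothness as in Khot (2002). Let $T=\lceil1/\delta\rceil$. The new left vertices are the tuples in $U^T$. A tuple is joined to each tuple obtained by replacing one entry by one of its neighbors. Labels are tuples of labels. The new map applies the old one in the replaced position and the identity elsewhere.

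Fixing the replaced position and all other entries partitions the edges into copies of the old instance. Both statements about the value are therefore preserved. Two labels that differ in position $j$ have different images unless position $j$ is replaced, so the instance is $\delta$-smooth.

Finally, replace every left vertex by $Q$ twins. This preserves the value and smoothness, and multiplies the right degree by $Q$. □

### 4.2 Construction of the instances

Apply Proposition 1 with $\delta=\eta/Q^2$. Put
$$\lambda=\lceil 1/\eta\rceil,\qquad L=\lceil Q'(Q+1)/\eta\rceil .$$
Let $H$ be a multiple of the number of ordered partitions of $Qt$ elements into $t$ groups of size $Q$, large enough that
$$H\ge \frac{LQ}{\eta},\qquad \frac{\eta^2H}{8(Q|\Sigma|+\lambda|\Gamma|)}\ge Q\ln|\Sigma|+1. \tag{1}$$
Put $k=rH$ and $\Delta=kL$. The last parameter is an integer $M\ge 2\Delta Q/\eta$, chosen in Proposition 3. None of these constants depends on the formula. Define
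$$N=tM,\qquad Z=|W|HN,\qquad m=|U|M .$$
Since $r|U|=Qt|W|$, we have
$$mk=QZ. \tag{2}$$

We now build an undirected multigraph $G$. A *link* is an edge of cost $\eta/Q$. All random choices are uniform and independent, and they will be made deterministic in Section 4.3.

**Stations.** A *station* is a pair $s=(w,h)$ with $w\in W$ and $h\in[H]$. Fix a linear order on the stations. At station $s$, the neighbors of $w$ are divided into $t$ groups of size $Q$, and $\beta_s(u)\in[t]$ is the group of $u$. As $h$ ranges over $[H]$, every ordered partition is used equally often.

**Lanes and stops.** Station $s$ has its own set of $\lambda N$ nodes, called *stops*. For each $b\in\Gamma$ it has $N$ *lanes* $(s,b,\beta,j)$, where $\beta\in[t]$ and $j\in[M]$. A lane is a path of $\lambda+1$ edges of cost $1/(\lambda+1)$, running from its *tail* to its *head*. Its edges, tail and head belong to no other lane.

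For each pair $(s,b)$, we make two random choices.

- A random bijection identifies the $\lambda N$ interior positions of these $N$ lanes with the stops of $s$.
- A random cyclic order is chosen on these lanes, and the head of each is linked to the tail of the next. We call the resulting cycle the *ring* $(s,b)$.

Thus every ring of $s$ passes once through every stop of $s$.

**Main demands.** There are $m$ *main demands* $p=(u,i)$, with $u\in U$ and $i\in[M]$. Each has two new nodes $o^p$ and $d^p$. For every station $s=(w,h)$, neighbor $u$ of $w$ and label $a\in\Sigma$, choose a random permutation $\varphi_{s,u,a}$ of $[M]$.

The *itinerary* $I(p,a)$ uses the $k$ lanes
$$\bigl(s,\ \pi_{uw}(a),\ \beta_s(u),\ \varphi_{s,u,a}(i)\bigr),\qquad s=(w,h),\quad uw\in E,\quad h\in[H],$$
in the order of their stations. It is completed to a path by $k+1$ links of its own: from $o^p$ to the first tail, from each head to the next tail, and from the last head to $d^p$.

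For each $u$, the $M$ origins of the demands $(u,i)$ are also linked in a random cyclic order. We call this cycle the *ring of $u$*.

**The two instances.** Join a new depot $v_0$ to every other node by an edge of cost $\Delta$. Both instances contain the main demands.

- For each $u$, instance $\mathcal I_1$ also has a demand along each link of the ring of $u$, all in the same direction, and a demand from $v_0$ to one node of that ring. It is demand-connected.
- For each stop $x$, instance $\mathcal I_2$ also has a demand from $x$ to a new pendant node, attached to $x$ by an edge of cost zero.

**Proposition 2** *If the label cover instance has value 1, then both instances have $\mathrm{OPT}_Q\le(1+8\eta)Z$, for every outcome of the random choices.*

*Proof* Let $\sigma$ satisfy all edges, and send each $p=(u,i)$ along $I(p,\sigma(u))$. At a station $s=(w,h)$, only lanes of the ring $(s,\sigma(w))$ are used. Each lane $(s,\sigma(w),\beta,j)$ is used by exactly $Q$ demands, one for each vertex in group $\beta$.

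The vehicle processes the stations in order. For each station, it goes from the depot to this ring, travels once around it, and returns. At the tail of a lane, it fetches the $Q$ demands of that lane by round trips over their links. Each is waiting at its origin or at the head of its previous lane, which belongs to an earlier station. The vehicle carries the $Q$ demands to the head and unloads them. Those that have finished their last lane are delivered by one more round trip each.

The rings cost $(1+\eta/Q)Z\le(1+\eta)Z$. By (2), the round trips cost $2(k+1)m\eta/Q\le4\eta Z$. The depot trips cost $2\Delta Z/N\le\eta Z$. The total is at most $(1+6\eta)Z$.

The vehicle passes through every stop. In $\mathcal I_2$ it unloads there, serves the pendant demand at no cost, and reloads. In $\mathcal I_1$ it serves the additional demands by one trip from the depot around the ring of each $u$. This costs $m(\eta/Q+2\Delta/M)\le2\eta Z$. □

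### 4.3 Fixing the random choices

We need two properties of the construction. The first concerns short cycles. Let $J$ be the multigraph whose vertices are the main demands, the lanes and the stops. It has an edge

- between a demand and a lane, for each occurrence of the lane in an itinerary of the demand;
- between a lane and each of its stops;
- between any two lanes, or any two demands, that are consecutive on a ring.

The degrees of $J$ are bounded independently of $M$. Put $R=2\lceil\Delta Q(\lambda+1)/\eta\rceil$. A main demand is *regular* if the vertices of $J$ within distance $R$ of it induce a tree.

The second property concerns the choice of itineraries. A *selection* $\alpha$ gives each main demand $p$ a label $\alpha(p)\in\Sigma$. Demands with the same $u$ may receive different labels. Let $\Lambda(\alpha)$ be the set of lanes on the itineraries $I(p,\alpha(p))$. For $w\in W$, counting over its $H$ stations, define
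$$f_w(\alpha)=\text{the number of lanes that belong to }\Lambda(\alpha),$$
$$g_w(\alpha)=\tfrac1\lambda\times\text{the number of stops on no lane of }\Lambda(\alpha).$$
These depend on $\alpha$ only through the labels of the $QN$ demands $(u,i)$ with $uw\in E$. We call $w$ *typical* if, for every $\alpha$,
$$f_w(\alpha)\ge \mathbb E f_w(\alpha)-\eta HN,\qquad g_w(\alpha)\ge \mathbb E g_w(\alpha)-\eta HN. \tag{3}$$
The expectations are over the random construction, with $\alpha$ fixed.

**Proposition 3** *If the constant $M$ is large enough, one can find in polynomial time an outcome of the random choices in which at most a fraction $\eta/Q$ of the main demands are irregular and at most a fraction $\eta/Q$ of $W$ is atypical.*

*Proof* Explore $J$ from a given demand, exposing one at a time the edges incident with vertices within distance $R$. The number of edges exposed is bounded independently of $M$. Each is one value of a random bijection or cyclic order on at least $M$ elements. Given the previous exposures, that value is uniform among at least $M-O(1)$ possibilities, of which $O(1)$ lead to a vertex already discovered. Hence the demand is irregular with probability $O(1/M)$.

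For typicality we use the martingale inequality for permutations (Maurey 1979). Let $X$ be a function of independent uniform permutations of total size $n_0$, and suppose that one transposition changes $X$ by at most $c_0$. Exposing the values in turn and applying Azuma's inequality gives
$$\Pr[X\le\mathbb EX-x]\le \exp\bigl(-x^2/(2n_0c_0^2)\bigr).$$

For fixed $\alpha$, both $f_w$ and $g_w$ depend only on the permutations $\varphi$ and the stop bijections at the stations of $w$. These have total size $n_0=HN(Q|\Sigma|+\lambda|\Gamma|)$. A transposition changes the lanes of at most two demands or exchanges two stops, so we may take $c_0=2$.

By (1), each inequality in (3) fails with probability at most $|\Sigma|^{-QN}e^{-N}$. There are $|\Sigma|^{QN}$ relevant selections. Thus $w$ is atypical with probability at most $2e^{-N}$.

Let $Y$ be the sum of the two fractions in the statement. For a large enough constant $M$, we have $\mathbb EY\le\eta/Q$. Each random choice is attached to a vertex of $U\cup W$ and ranges over a set of constant size. The regularity of a demand, and the typicality of a vertex, depend only on choices within bounded distance in the graph $(U,W,E)$, which has bounded degree.

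Therefore $Y$ is a sum of polynomially many terms, each depending on a constant number of choices. The method of conditional expectations finds an outcome with $Y\le\eta/Q$ in polynomial time. □

From now on, $G$ is built from such an outcome.

### 4.4 The cost of unsatisfiable instances

We first show that a short path of a regular demand is close to one of its itineraries.

**Proposition 4** *Let $p$ be regular, and let $K$ be a path from $o^p$ to $d^p$ of cost less than $\Delta$. Then, for some label $a$, the path $K$ contains all but at most $L$ of the lanes of $I(p,a)$.*

*Proof* The path uses no depot edge and no pendant edge. Its edges cost at least $\eta/(Q(\lambda+1))$ each, so there are at most $R/2$ of them.

Say that a demand *owns* its origin, its destination and its itinerary links. A lane owns its tail, its head and its edges, and a stop owns itself. The ends of any edge of $K$ have owners at distance at most 2 in $J$. If that edge has an owner, it is equal or adjacent to both of them. Thus all these owners lie in the tree $\mathcal T$ induced by the vertices within distance $R$ of $p$.

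Delete from $G$ the depot, the pendant nodes, and everything whose owner is outside $\mathcal T$. Root $\mathcal T$ at $p$. For $v\in\mathcal T$, let $G_v$ be the subgraph induced by the nodes owned by $v$ and its descendants. Since $\mathcal T$ is a tree, these subgraphs are attached as follows.

(a) If $v$ is joined to its parent through a ring link, that link is the only edge leaving $G_v$.

(b) If $v$ is a stop, every edge leaving $G_v$ is incident with that stop.

(c) If one of $v$ and its parent is a lane and the other is a demand, at most two edges leave $G_v$. They are the links of that demand at the tail and the head of that lane.

*Claim.* Let $\ell$ be a lane whose parent is a demand. Every path in $G_\ell$ between the tail and the head of $\ell$ either is $\ell$ or costs at least $k$. In particular, it costs at least 1.

We prove the claim by induction from the leaves. By (a) and (b), the path cannot use a ring link at $\ell$ or go below a stop of $\ell$, since it could not return without repeating a node. If it is not $\ell$, it must therefore pass through $G_q$ for a child demand $q$, using both links in (c).

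By (a), it does not use the ring links at $o^q$. Contract $G_{\ell'}$ for each child lane $\ell'$ of $q$. What remains available is part of the union of the itineraries of $q$. These are internally disjoint paths from $o^q$ to $d^q$, with $\ell$ removed from one of them. To get from the tail of $\ell$ to its head, the path must go back to $o^q$ and follow another itinerary to $d^q$. It thus crosses $k$ subgraphs $G_{\ell'}$ from tail to head. By induction each crossing costs at least 1, which proves the claim.

The same contraction at the root shows that $K$ follows a single itinerary $I(p,a)$, crossing $G_\ell$ for each of its $k$ lanes $\ell$. Every crossing other than $\ell$ itself costs at least $k$. Since $K$ costs less than $kL$, there are fewer than $L$ such crossings. □

We next show that no selection achieves much sharing or covers many more stops than a random one.

**Proposition 5** *If the label cover instance has value at most $\delta$, every selection $\alpha$ satisfies*
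$$\sum_{w\in W} f_w(\alpha)\ge(Q-4\eta)Z,\qquad \sum_{w\in W} g_w(\alpha)\ge(e^{-Q}-3\eta)Z .$$

*Proof* Fix $\alpha$. For $w\in W$ and $b\in\Gamma$, let $n_{w,b}$ be the number of demands $(u,i)$ with $uw\in E$ and $\pi_{uw}(\alpha(u,i))=b$. Then $\sum_b n_{w,b}=QN$. Put
$$\kappa_w=\sum_b\Bigl(\frac{n_{w,b}}{QN}\Bigr)^2\le\max_b\frac{n_{w,b}}{QN}.$$
Label each $w$ by a maximizing $b$, and label each $u$ by $\alpha(u,i)$ for a random $i$. The expected fraction of satisfied edges is the average of these maxima. Hence the average of $\kappa_w$ over $W$ is at most $\delta$.

Consider the $QtM^2$ triples $(u,i,j)$ with $uw\in E$ and $i,j\in[M]$. Let $\tau_w$ be the fraction for which $\alpha(u,i)$ and $\alpha(u,j)$ are distinct but have the same image under $\pi_{uw}$. By smoothness and regularity of the degrees, the average of $\tau_w$ is also at most $\delta$.

At a station of $w$, the number of lanes in use is at least $QN$ minus the number of pairs of demands that use the same lane. There are two kinds of pairs.

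- Two demands with the same $u$ can share a lane only if their labels are distinct and have the same image. They then do so with probability $1/M$. These pairs contribute at most $QN\tau_w$ in expectation.
- Two demands from different neighbors can share a lane only if their labels have the same image. The two neighbors lie in the same group at a fraction at most $1/t$ of the stations, and the demands then share with probability $1/M$. On average over the stations, these pairs contribute at most $\sum_b n_{w,b}^2/N=Q^2N\kappa_w$.

Consequently,
$$\mathbb Ef_w(\alpha)\ge HN\,(Q-Q\tau_w-Q^2\kappa_w). \tag{4}$$

Now fix a station $s$ of $w$ and condition on its permutations $\varphi$. Let $z_b\in[0,1]$ be the fraction of the lanes of the ring $(s,b)$ that are in use. As $z_b\le n_{w,b}/N$, we have $\sum_b z_b\le Q$ and $\sum_b z_b^2\le Q^2\kappa_w$.

The stop bijections of different rings are independent. A given stop is therefore missed with probability
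$$\prod_b(1-z_b)\ \ge\ \prod_b e^{-z_b}-\sum_b\bigl(e^{-z_b}-1+z_b\bigr)\ \ge\ e^{-Q}-Q^2\kappa_w .$$
Hence
$$\mathbb Eg_w(\alpha)\ge HN\,(e^{-Q}-Q^2\kappa_w). \tag{5}$$

Since $\delta=\eta/Q^2$, summing (4) and (5) over $w$ gives at least $(Q-2\eta)Z$ and $(e^{-Q}-\eta)Z$, respectively. We now pass from expectations to actual values. By (3), the typical vertices lose at most $\eta Z$ in each sum. An atypical vertex loses at most $QHN$, so by Proposition 3 these vertices together lose at most another $\eta Z$. □

*Proof of Theorem 2* The construction takes polynomial time by Propositions 1 and 3. Part (i) is Proposition 2.

For (ii), take a route for capacity $Q'$ in either instance. We may assume that its cost is at most $(Q+1)Z$. The walk followed by a main demand $p$ contains a path $K_p$ from $o^p$ to $d^p$. By the capacity constraint, these paths have total cost at most $Q'(Q+1)Z$.

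Call $p$ *exceptional* if it is irregular or if $K_p$ costs at least $\Delta=kL$. By Proposition 3 and (2), at most $\eta Z/k$ demands are irregular. By the choice of $L$, at most $\eta Z/k$ have such a long path.

Let $\alpha(p)$ be the label given by Proposition 4 when $p$ is not exceptional, and any label otherwise. Consider the lanes of $\Lambda(\alpha)$ having an edge that the vehicle never traverses. Exceptional demands account for at most $2\eta Z$ of them. By (1) and (2), the other demands account for at most $Lm=LQZ/k\le\eta Z$.

Lanes are edge-disjoint and cost 1 each. By Proposition 5, the vehicle therefore pays at least
$$|\Lambda(\alpha)|-3\eta Z\ge(Q-7\eta)Z$$
on edges of lanes in $\Lambda(\alpha)$. This proves the bound for $\mathcal I_1$.

In $\mathcal I_2$ the vehicle must also visit every stop. Consider a stop on no lane of $\Lambda(\alpha)$. The first arrival there uses a lane edge or a depot edge, of cost at least $1/(\lambda+1)$. That edge lies on no lane of $\Lambda(\alpha)$, and first arrivals at distinct stops are distinct traversals. The additional cost is thus at least
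$$\frac{\lambda}{\lambda+1}\sum_w g_w(\alpha)\ge(e^{-Q}-4\eta)Z .$$
Adding the two contributions gives the bound for $\mathcal I_2$. □

### 4.5 Consequences

Letting $\eta$ be small in Theorem 2, and using Theorem 1, gives the following.

**Corollary 1** *Fix $Q\ge1$ and assume P ≠ NP. On symmetric instances, no polynomial-time algorithm has a constant ratio below $Q+e^{-Q}$. On demand-connected instances, symmetric or not, the best constant ratio is exactly $Q$.* □

Theorem 2 also holds in the model of Kerivin et al. (2012), where the vehicle repeats no arc and a demand repeats no node. To see this, take the complete digraph of shortest-path distances. Give each origin and destination its own node, and add polynomially many copies of every node at distance zero. Any solution of this instance yields a route in our sense, so (ii) is preserved.

For (i), note that the route of Proposition 2 moves every demand along a path. We simulate each of its visits to a node as follows. The vehicle makes its deliveries, leaves the rest of its load at an unused copy, and then calls once at each copy holding a demand that it needs next. An unused copy is inserted between any two consecutive calls. No arc is then repeated, no demand repeats a node, and the cost is unchanged. In this version, demand-connectivity is understood with the copies of a node identified.

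Since Theorem 2 separates optimal values, it also limits lower bounds.

**Corollary 2** *Fix $Q\ge1$ and $\rho<Q+e^{-Q}$. Unless P = NP, there is no polynomial-time computable number $B$ with $B\le\mathrm{OPT}_Q\le\rho B$ on all symmetric instances, in either model.* □

Kerivin et al. (2012) observed average root gaps below 1% for their formulation with $Q=1$. By Corollary 2, unless P = NP, its worst-case integrality gap is at least $1+1/e$. This remains so after adding any family of valid inequalities over which one can still optimize in polynomial time.

## 5 The SPPDP on digraphs with unbounded capacity

For symmetric costs, the ratio $O(\log n)$ is available whatever the capacity. We show that this fails on digraphs. The proof adapts the reductions of Dodis and Khanna (1999) and Kortsarz (2001). The additional point is to let the vehicle return without giving the demands a shortcut.

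In the *Min-Rep* problem, we are given a bipartite graph $(U,W,E)$ with $\nu$ vertices, a set of labels for each vertex, and a nonempty set of allowed label pairs for each edge. A *cover* gives each vertex a list of labels so that every edge has an allowed pair in the lists of its ends. Its size is the total length of the lists.

Fix $\varepsilon>0$ and let $\rho=2^{\log^{1-\varepsilon}S}$, where $S$ is the size of the instance. Unless NP has deterministic quasi-polynomial algorithms, no polynomial-time algorithm distinguishes instances having a cover with one label per vertex from those in which every cover has size at least $\rho\nu$ (Kortsarz 2001).

**Theorem 3** *Let $\varepsilon>0$. Unless NP has deterministic quasi-polynomial algorithms, the SPPDP on digraphs, with $Q$ part of the input, has no polynomial-time algorithm of ratio $2^{\log^{1-\varepsilon}n}$.*

*Proof* Take a Min-Rep instance in which every vertex has an edge and every label occurs in an allowed pair. Put $Q=|E|$.

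A *block* has an entry, an exit, a node $(v,a)$ for each vertex $v$ and each of its labels $a$, and nodes $v_1,\dots,v_Q$ for each vertex $v$. For every $uw\in E$, every allowed pair $(a,b)$ of $uw$ and every $i\in[Q]$, the block contains the zero-cost arcs
$$\text{entry}\to u_i\to(u,a)\to(w,b)\to w_i\to\text{exit}.$$
It has a demand from $u_i$ to $w_i$ for each $uw\in E$ and $i\in[Q]$.

Arrange $C=\lceil Q^2\rho\nu\rceil$ blocks in a cycle, joining each exit to the next entry by an arc of cost 1. The depot is one of the entries. Every route consists of some number $x$ of laps and costs $xC$.

Suppose that one label $\sigma(v)$ per vertex gives a cover. We treat all blocks simultaneously. First, $Q|U|$ laps move the demands from the nodes $u_i$ to the nodes $(u,\sigma(u))$. Next, $|E|$ laps move them to the nodes $(w,\sigma(w))$. Finally, $Q|W|$ laps deliver them. The capacity is respected, and $x\le 2Q\nu$.

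Suppose instead that every cover has size at least $\rho\nu$, and that a route has $x<Q\rho\nu/2$ laps. A demand that leaves its block must go around the whole cycle, so it crosses the arc entering the depot. At most $xQ<C$ demands do this. Hence some block has no demand that leaves it.

In that block, for each $i$, the traversed arcs leaving the nodes $u_i$ and entering the nodes $w_i$ define a cover. Each lap uses only two arcs of these kinds in the block. Thus $2x\ge Q\rho\nu$, a contradiction.

The gap is $\rho/4$, and the construction has polynomial size. Applying it with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. □

## 6 Concluding remarks

For unit volumes and fixed capacity, and assuming P ≠ NP, we have determined the best approximation ratio of the SPPDP exactly on demand-connected instances. On general symmetric instances we have determined it within an additive $3/2$. In the worst case, a polynomial-time algorithm can thus gain almost nothing from reloads and capacity, although an optimal route can gain a factor of $Q$. The proof of Theorem 2(ii) never uses the order in which demands are moved. The difficulty is already present in the choice of their paths.

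We have not determined the additive term for general symmetric instances. It lies between $e^{-Q}$ and $3/2$, and it would be interesting to know whether it tends to zero as $Q$ grows. For the preemptive stacker crane problem, the remaining interval is from $1+1/e$ to $5/2$.
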